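# False Discovery Rates for Clusters Chosen from the Same Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Benjamini and Heller proposed testing clusters of locations, using a partition obtained from outside the experiment, and raised the problem of choosing the clusters from the data under test. We treat this problem for $n$ Gaussian measurements whose correlation matrix is known and has largest eigenvalue $\Lambda$. Take any rule that reports disjoint clusters, of any sizes and shapes. We prove that there is a randomized gate, based on the same data, that releases the report unchanged or withholds it, and that controls the false discovery rate (FDR) on clusters for every signal. The gate releases the report with probability tending to one under two conditions. The report must have effective area at least $\Lambda n^{1/2+\beta}$, for a fixed $\beta>0$. Its proportion of weak clusters, those lacking a fixed amplitude on a fixed fraction of their locations, must be asymptotically within the nominal level, either at the true signal or in posterior mean under an arbitrary prior that generates the signal. The FDR on clusters, its size weighted version and the FDR on locations can be controlled together. The gate comes from a minimax argument, and we give no efficient algorithm for it. We also find the limit of this approach when one active location is enough to make a cluster count, for independent noise, nonnegative signals and polynomially many clusters. With a vanishing fraction of extra data, clusters of size $o(\log^3 n)$ can be handled. For sizes of larger order than $\log^3 n$, no fixed multiple of the data suffices.

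**Key words:** Cluster inference, FDR, hierarchical testing, posterior FDR, selective inference, weighted testing procedures.

## 1 Introduction

Let a signal $\mu\in\mathbb R^n$ be measured at the locations $D=\{1,\dots,n\}$, giving
$$X\sim N(\mu,\Sigma).$$
The correlation matrix $\Sigma$ is known and positive definite, and $\Lambda$ is its largest eigenvalue. The aim is to find regions where the signal is positive.

Benjamini and Heller (2007) argued that regions should also be the units of testing. They controlled the FDR on clusters, with equal weights or with weights proportional to size, and then trimmed the discovered clusters to control the FDR on locations. Their partition must come from other information, such as a preparatory scan. In their discussion they call for methods in which one data set serves for both partitioning and testing.

There are many ways to find clusters in the data. One can take the components of a thresholded image, run a segmentation algorithm, or optimize over partitions under a spatial prior. Such a rule may be very accurate when its working model holds, and have no error guarantee when the model fails. We ask how much of the rule must be given up to obtain FDR control for every signal.

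We show that, asymptotically, nothing need be given up, provided that the report is large enough and that clusters with only a trace of signal are counted against the rule. The rule sees all the data, with no splitting and no added noise. It need not be monotone or stable, and its clusters need not be connected or belong to a prescribed list. A single decision is added, whether to release the report. This decision guarantees FDR control, and it is almost always positive when the rule is accurate.

The difficulty is that the hypotheses are themselves random. There are about $n^r/r!$ sets of $r$ locations, so a property that holds for nearly all of them can fail on every set that the rule selects. Our main tool excludes this possibility. It says that if two priors both remain plausible given the data, then their posteriors are close on *every* small set of locations that avoids one exceptional set, whose expected size is at most $\Lambda n^{1/2+o(1)}$.

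Section 2 defines the error rates, and section 3 states the main theorem and the comparison of posteriors. Section 4 treats testing followed by trimming, and Bayesian rules. Section 5 shows that clusters with a trace of signal are a real obstacle. For independent noise and nonnegative signals it identifies the critical cluster size, $\log^3 n$, when a vanishing amount of extra data is allowed.

Error rates for clusters formed from the data were first studied by Pacifico et al. (2004). Later frequentist methods use a Poisson approximation (Siegmund et al., 2011), bounds that hold for all regions at once (Rosenblatt et al., 2018), or e-values for groups at prespecified resolutions (Gablenz and Sabatti, 2025). Bayesian methods allow flexible searches, with guarantees that depend on the prior (Sun et al., 2015; Spector and Janson, 2022). Randomized splitting permits any search, on noisier data (Tian and Taylor, 2018; Leiner et al., 2021). For a fixed list of hypotheses, Fithian and Lei (2022) calibrate procedures under known dependence, and Luo et al. (2024) estimate the FDR of an arbitrary rule conservatively. Procedures that combine frequentist and Bayesian properties are pursued by Ahn et al. (2023) and in the preprint arXiv:2612.34870. We know of no earlier result that gives FDR control to an arbitrary choice of clusters while preserving its output.

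## 2 False Discovery Rates for Clusters Chosen from the Data

**Definition 2.1.** A *report* is a list of disjoint nonempty sets $C_1,\dots,C_R\subset D$, with positive shares $v_1,\dots,v_R$ that sum to one. The empty report, $R=0$, is allowed. A *rule* is a measurable map from the data to reports.

Fix $0\le h_0<h\le 1$ and $0<a\le1$, and put $d=h-h_0$.

**Definition 2.2.** A cluster $C$ is *false* if at most $h_0|C|$ of its locations have $\mu_s>0$. It is *weak* if fewer than $h|C|$ of its locations have $\mu_s\ge a$. Set
$$\mathrm{FDP}=\sum_{i=1}^R v_i\,1\{C_i\text{ is false}\},\qquad W=\sum_{i=1}^R v_i\,1\{C_i\text{ is weak}\}.$$

The choice $h_0=0$ gives the cluster null hypothesis of Benjamini and Heller. A positive $h_0$ gives the tolerance criterion of Pacifico et al. (2004). The expectation of FDP is a weighted FDR in the sense of Benjamini and Hochberg (1997), with weights that may depend on the data.

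Every false cluster is weak, so $\mathrm{FDP}\le W$. We use FDP in statements about error control and $W$ in statements about power. The clusters that are weak but not false form an indifference zone.

**Definition 2.3.** The *effective area* of a nonempty report is $N=\min_i |C_i|/v_i$. Given $\beta\in(0,1/2)$, a report is *thin* if it is nonempty and $N<\Lambda n^{1/2+\beta}$.

The three error rates of Benjamini and Heller correspond to the following reports.

| Error rate | Reported sets | Shares | Effective area |
|---|---|---|---|
| $\mathrm{FDR}_c$ | clusters | equal | $R$ times the smallest size |
| $\mathrm{WFDR}_s$ | clusters | proportional to size | total size |
| $\mathrm{FDR}_e$ | single locations | equal | number of locations |

A *gate* is a measurable function $\varphi:\mathbb R^n\to[0,1]$. The gated rule releases the report with probability $\varphi(X)$, and otherwise reports nothing. Its FDR is $E_\mu[\varphi(X)\,\mathrm{FDP}]$.

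For a prior $\pi$ on $\mathbb R^n$, the symbols $P_\pi$ and $E_\pi$ refer to the joint law of $\mu\sim\pi$ and $X$.

## 3 Controlling the Weighted FDR of an Arbitrary Rule

Let $q\in(0,1)$ be the desired level, let $f$ be the $N(0,\Sigma)$ density, and put
$$r=\lfloor(\log n)^{1/10}\rfloor,\qquad \varepsilon=\frac7{adr},\qquad \zeta=\frac9{4d^2r}.$$

**Procedure 3.1.** *The gated rule.*

1. *Smooth the error.* Let $\psi$ equal 1 below $h_0+d/3$, equal 0 above $h-d/3$, and be linear in between. For nonempty $S\subset D$ let
$$g_S(\mu)=\psi\Big(\frac1{|S|}\sum_{s\in S}\min\{1,(\mu_s)_+/a\}\Big).$$
Let $\bar g_C(\mu)$ be the average of $g_S(\mu)$ over the subsets $S\subset C$ of size $\min(r,|C|)$. For the report at $x$, set $Q(x,\mu)=\sum_i v_i\bar g_{C_i}(\mu)$, except that $Q=0$ if the report is empty or thin.

2. *Calibrate.* For nonnegative measures $\pi_0,\pi_1$ on $\mathbb R^n$ whose masses add to one, define
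$$p_j(x)=\int f(x-\mu)\,\pi_j(d\mu),\qquad Q_j(x)=\frac1{p_j(x)}\int Q(x,\mu)f(x-\mu)\,\pi_j(d\mu),$$
with $Q_j=0$ if $\pi_j=0$. Let $\varphi^*$ be a gate that minimizes the supremum over $(\pi_0,\pi_1)$ of
$$H(\varphi;\pi_0,\pi_1)=\int(\varphi Q_0-q)\,p_0\,dx+\int\{q(1-\varphi)-(Q_1-q)_+\}\,p_1\,dx. \tag{1}$$

3. *Release.* Set $\varphi=1$ on empty reports and $\varphi=0$ on thin reports. On all others set $\varphi=\varphi^*q/(q+\varepsilon+\zeta)$.

The first integral in (1) penalizes excess error. The second penalizes withholding a report whose error is acceptable.

**Theorem 3.1.** *For every $\beta\in(0,1/2)$ there is an $n_0(\beta)$ such that, for $n\ge n_0(\beta)$, every known $\Sigma$ and every rule, the minimizer $\varphi^*$ exists and the gate of procedure 3.1 has the following properties.*

*(a) For every $\mu\in\mathbb R^n$, the FDR of the gated rule is at most $q$.*

*(b) For every prior $\pi$ on $\mathbb R^n$,*
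$$P_\pi(\text{withheld})\le P_\pi(\text{thin})+\frac1q\,E_\pi\big(E_\pi[W\mid X]-q\big)_++\frac{20}{q\,a\,d^2\,r}. \tag{2}$$

The proof is in appendix A.2.

One gate serves for all priors. Taking $\pi$ to be a point mass turns the middle term of (2) into $E_\mu(W-q)_+/q$. For fixed $a,h_0,h$, the gate is therefore asymptotically inactive along any sequence of signals at which thin reports are rare and $W\le q+o_P(1)$.

Some term of this kind is necessary, since every gate satisfying (a) has $P_\pi(\text{withheld})\ge E_\pi\mathrm{FDP}-q$. Some restriction on dependence is necessary too. Suppose that all correlations equal $\rho>0$ and that the rule always reports $D$. At $\mu=0$ the report can be released with probability at most $q$. By the Neyman–Pearson lemma, at $\mu\equiv a$ it is then released with probability at most $\Phi(\Phi^{-1}(q)+a/\sqrt\rho)$, for every $n$.

Theorem 3.1 rests on the next result, which does not involve a rule. For $S\subset D$, let $\mathcal L_S$ be the class of functions $g:\mathbb R^S\to[0,1]$ with $|g(y)-g(y')|\le\|y-y'\|_1$.

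**Theorem 3.2.** *For every $\beta\in(0,1/2)$ there is an $n_1(\beta)$ such that the following holds for $n\ge n_1(\beta)$. Let $(\omega,\mu)$ have any distribution on $\{0,1\}\times\mathbb R^n$, and let $X\sim N(\mu,\Sigma)$ given $(\omega,\mu)$. There is a measurable choice of sets $\mathcal E(x)\subset D$ with*
$$E|\mathcal E(X)|\le\Lambda n^{1/2+\beta}$$
*such that*
$$|\mathrm{Cov}(\omega,g(\mu_S)\mid X=x)|\le 1/r$$
*for all $x$, all $S\subset D\setminus\mathcal E(x)$ with $1\le|S|\le r$, and all $g\in\mathcal L_S$.*

The proof is in appendix A.1.

To interpret the theorem, let $\omega$ indicate which of two priors generated the signal, and let $m=P(\omega=1\mid X)$. The covariance equals $m(1-m)$ times the difference between the two posterior means of $g(\mu_S)$. So either the data decide between the priors, or the posteriors nearly agree on every small set outside $\mathcal E(X)$. The pinning lemma of Montanari (2008) is related in spirit. It gives approximate posterior independence for most small sets, after side information is revealed. Here there is no side information, and a bound for most sets would not be enough.

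## 4 Hierarchical Testing and Bayesian Rules

A *testing and trimming rule* selects disjoint clusters and retains some of the locations inside them. Both steps may use the data in any way. Such a rule produces the three reports in the table of section 2. Denote their weak proportions by $W_c,W_s,W_e$. A single location is false when $\mu_s\le0$ and weak when $\mu_s<a$.

**Procedure 4.1.** *Gated testing and trimming.* Apply procedure 3.1 to the three reports at levels $q_c,q_s,q_e$, obtaining gates $\varphi_c,\varphi_s,\varphi_e$. Release the clusters and the retained locations together, with probability $\varphi_c(X)\varphi_s(X)\varphi_e(X)$.

**Theorem 4.1.** *For $n\ge n_0(\beta)$ and every $\mu\in\mathbb R^n$, procedure 4.1 satisfies*
$$\mathrm{FDR}_c\le q_c,\qquad \mathrm{WFDR}_s\le q_s,\qquad \mathrm{FDR}_e\le q_e.$$
*Now let $n\to\infty$ with $\beta$ and the levels fixed, and with $ad^2r\to\infty$. Suppose that under priors $\pi_n$, which may be point masses,*

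*(i) the probability that any of the three reports is thin tends to zero, and*

*(ii) $E_{\pi_n}[W_j\mid X]\le q_j+o_P(1)$ for $j=c,s,e$.*

*Then the output of procedure 4.1 equals that of the original rule with $P_{\pi_n}$-probability tending to one.*

*Proof.* The product of the gates is at most each factor, so theorem 3.1(a) gives the three bounds. Also $1-\varphi_c\varphi_s\varphi_e\le\sum_j(1-\varphi_j)$. Apply (2) to each summand, and use bounded convergence for the middle term. □

This covers in particular the rules that control the posterior FDR.

**Corollary 4.1.** *Take $h_0=0$ and fix $a$. Let $\pi_n$ be any priors under which no $\mu_s$ lies in $(0,a)$. Suppose that a testing and trimming rule has posterior expected FDP at most $q_c,q_s,q_e$ for its three reports, satisfies (i), and selects clusters of at most $L_n=o((\log n)^{1/20})$ locations. Then for large $n$ there is a procedure that controls all three error rates at these levels for every signal, and that agrees with the rule with $P_{\pi_n}$-probability tending to one.*

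*Proof.* Take $h=1/L_n$. Under $\pi_n$, a selected cluster is weak exactly when it is false. Moreover $ad^2r=ar/L_n^2\to\infty$. □

For clusters of unrestricted size, theorem 4.1 gives the same conclusion if the posterior calculation counts weak clusters as errors, for some fixed $h$ and $a$. No stationarity or mixing assumption on the prior is needed in either case.

The location guarantee of Benjamini and Heller is asymptotic. Finite sample hierarchical guarantees were later obtained by Barber and Ramdas (2017) and Heller et al. (2018), for groups fixed in advance.

## 5 A Critical Cluster Size

Benjamini and Heller regard a cluster as a true discovery once it contains one active location. For clusters of size at most $L$, this corresponds to $h_0=0$ and $h=1/L$, which we assume in this section. We also assume independent noise. The first result shows that $L$ cannot be too large, even if the partition is given and the scan is repeated any fixed number of times.

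**Theorem 5.1.** *Fix $a,\tau>0$ and let $X\sim N(\mu,I/\tau)$. Let $L\le n$ satisfy $L/\log^3n\to\infty$, and fix $\lfloor n/L\rfloor$ disjoint blocks of $L$ locations. There are priors $\pi_n$ on $\{0,a\}^n$ with the following properties.*

*(a) The expected proportion of blocks without signal tends to zero.*

*(b) Any procedure that selects among the blocks, and has $\mathrm{FDR}_c\le q$ on $\{0,a\}^n$, selects under $\pi_n$ an expected proportion of them that is at most $q+o(1)$.*

The proof is in appendix A.3. Consider the rule that reports every block. Its effective area is at least $n/2$ and $E_{\pi_n}W\to0$. Yet no valid gate releases its report with probability above $q+o(1)$. In particular, theorem 4.1 would be false if $h$ were allowed to be $o(\log^{-3}n)$.

Below this size a short confirmatory scan is enough, and the gate is explicit. Let $X'\sim N(\mu,I/\eta)$ be independent of $X$, where $\eta\in(0,1]$ is the length of the new scan relative to the original one. Write $T_J$ for the Chebyshev polynomial of degree $J$. We use the device of Carpentier et al. (2021), who combined these polynomials with the empirical Laplace transform.

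**Procedure 5.1.** *The gate with a confirmatory scan.* Put
$$J=\lfloor\beta\log n/28\rfloor,\qquad \alpha=a\sqrt{\eta/L},\qquad z_0=e^{-\alpha/\sqrt J},\qquad e_n=n^{-\beta/4}.$$

1. Compute the report from $X$. Withhold it if some share exceeds $n^{-\beta}$.
2. Expand $P(z)=T_J(z/z_0)^2/T_J(1/z_0)^2=\sum_{j=0}^{2J}b_jz^j$. With $Z_i=(\eta/|C_i|)^{1/2}\sum_{s\in C_i}X'_s$, compute
$$\hat Q=\sum_iv_i\sum_{j=0}^{2J}b_j\exp\{-jZ_i/\sqrt J-j^2/(2J)\}.$$
3. Release the report if $\hat Q\le q-e_n$. Otherwise release it with probability $(q-e_n)/\hat Q$.

**Theorem 5.2.** *Suppose that $J\ge1$, that $e_n\le q/2$, and that the rule reports clusters of at most $L$ locations, of any shapes. For every $\mu\in[0,\infty)^n$, procedure 5.1 has FDR at most $q$, and*
$$P_\mu(\text{withheld})\le P_\mu\Big(\max_iv_i>n^{-\beta}\Big)+\frac2q\Big[E_\mu(W-q)_++4e^{-(a^2\eta J^3/L)^{1/4}}+2e_n\Big].$$

The proof is in appendix A.4. If $a$ is fixed and $L=o(\log^3n)$, take $\eta=(L/\log^3n)^{1/2}\to0$. The last two terms in the bracket then vanish. Together with theorem 5.1, this shows that $\log^3n$ is the critical order of cluster size when a vanishing fraction of extra data is allowed.

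## 6 Discussion

For Gaussian noise with known correlation, an externally supplied partition is not needed for FDR control on clusters. Any rule can be made valid for all signals. If its reports are not thin and its weak proportion is within the nominal level, its output is asymptotically unchanged.

The approach differs from those of Pacifico et al. (2004) and Rosenblatt et al. (2018) in what it protects against. Their confidence statements hold for all regions simultaneously, so the analyst may choose the method after seeing the data. Our gate is built for one rule, which must be specified beforehand. In return it preserves whatever that rule gains by pooling neighboring locations.

Theorem 3.1 establishes what is possible and is not yet a practical method. Its gate solves an infinite dimensional convex problem, and the remainder in (2) decays very slowly. We do not know whether the factor $\sqrt n$ in the definition of a thin report is necessary. A gap also remains when one active location is enough and no extra data are allowed. Corollary 4.1 reaches size $o((\log n)^{1/20})$, an exponent we have not optimized, while theorem 5.1 excludes sizes of larger order than $\log^3n$. Estimated covariance matrices are not covered.

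## References

Ahn, T., Lin, L., and Mei, S. (2023). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.

Barber, R. F. and Ramdas, A. (2017). The p-filter: multilayer false discovery rate control for grouped hypotheses. *J. R. Stat. Soc. B*, 79:1247–1268.

Benjamini, Y. and Heller, R. (2007). False discovery rates for spatial signals. *J. Amer. Statist. Assoc.*, 102:1272–1281.

Benjamini, Y. and Hochberg, Y. (1997). Multiple hypotheses testing with weights. *Scand. J. Statist.*, 24:407–418.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.*, 49:272–294.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39:42–47.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*, 50:3091–3118.

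Gablenz, P. and Sabatti, C. (2025). Catch me if you can: signal localization with knockoff e-values. *J. R. Stat. Soc. B*, 87:56–73.

Heller, R., Chatterjee, N., Krieger, A., and Shi, J. (2018). Post-selection inference following aggregate level hypothesis testing in large-scale genomic data. *J. Amer. Statist. Assoc.*, 113:1770–1783.

*Joint frequentist and posterior validity in multiple testing via a betting framework* (2026). arXiv:2612.34870.

Kuhn, F., Moscibroda, T., and Wattenhofer, R. (2006). The price of being near-sighted. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 980–989.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2021). Data fission: splitting a single data point. arXiv:2112.11079.

Luo, Y., Fithian, W., and Lei, L. (2024). Estimating the false discovery rate of variable selection. arXiv:2408.07231.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19:385–403.

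Pacifico, M. P., Genovese, C., Verdinelli, I., and Wasserman, L. (2004). False discovery control for random fields. *J. Amer. Statist. Assoc.*, 99:1002–1014.

Rosenblatt, J. D., Finos, L., Weeda, W. D., Solari, A., and Goeman, J. J. (2018). All-resolutions inference for brain imaging. *NeuroImage*, 181:786–796.

Siegmund, D. O., Zhang, N. R., and Yakir, B. (2011). False discovery rate for scanning statistics. *Biometrika*, 98:979–985.

Spector, A. and Janson, L. (2022). Controlled discovery and localization of signals via Bayesian linear programming. arXiv:2203.17208.

Sun, W., Reich, B. J., Cai, T. T., Guindani, M., and Schwartzman, A. (2015). False discovery control in large-scale spatial multiple testing. *J. R. Stat. Soc. B*, 77:59–83.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.*, 46:679–710.

## A Appendix: Proofs of Theorems

### A.1 Proof of theorem 3.2

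Let $p$ be the marginal density of $X$, and write $P_x,E_x,\mathrm{Cov}_x$ for posterior quantities given $X=x$. Throughout, $S$ ranges over the nonempty sets of at most $r$ locations. Define
$$m(x)=E_x\omega,\qquad c_s(x)=\mathrm{Cov}_x(\omega,\mu_s),\qquad \Delta_S(x)=\sup_{g\in\mathcal L_S}|\mathrm{Cov}_x(\omega,g(\mu_S))|.$$
These functions are continuous in $x$.

We first bound the total squared covariance at single locations. We then show that a large $\Delta_S$ forces a noticeable covariance at some location of $S$, after a tiny change in the data. Finally we weight the sets so that no location is charged too often.

**Lemma A.1.** $\;E\sum_sc_s(X)^2\le\Lambda\sqrt n$.

*Proof.* Regard $m$ as a function of $Y=\Sigma^{-1/2}X=\Sigma^{-1/2}\mu+Z$, where $Z\sim N(0,I)$. Differentiating the posterior gives $(c_s)_{s\in D}=\Sigma^{1/2}\nabla m$. The first and second derivatives of $m$ are bounded by constant multiples of $E(\|Z\|\mid Y)$ and $E(\|Z\|^2\mid Y)$, so they have moments of all orders. Two Gaussian integrations by parts, conditionally on $(\omega,\mu)$, give
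$$E[(\omega-m)^2(\|Z\|^2-n)]=2E\|\nabla m\|^2-2E[(\omega-m)\,\mathrm{tr}\,\nabla^2m].$$
The last expectation is zero because $m=E(\omega\mid Y)$. The left side is at most $E\big|\|Z\|^2-n\big|\le\sqrt{2n}$. Hence $E\|\nabla m\|^2\le\sqrt n$. □

We use the Jackson kernel (DeVore and Lorentz, 1993, chapter 7). For every $J\ge1$ there is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $J$ and has first absolute moment at most $C_0/J$. Here $C_0$ is an absolute constant.

For the rest of this proof put $\ell=\log n$ and
$$\gamma=\frac1{2r},\qquad B=4\sqrt\ell,\qquad J=\Big\lceil\frac{8C_0rB}{\gamma}\Big\rceil,\qquad \kappa=e^{-\ell^{0.15}},$$
$$\rho=rJ\kappa,\qquad \delta=3\rho B,\qquad A=\{2(J+1)\}^r(3/\kappa)^{rJ},\qquad I=\lfloor4r/\beta\rfloor+1.$$
Since $J=O(\ell^{0.7})$ and $I=O(\ell^{0.1})$,
$$\log A=O(\ell^{0.95}),\qquad 2^I\delta\ell/\gamma\to0. \tag{3}$$
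In particular $A=n^{o(1)}$. All inequalities below hold once $n$ exceeds a bound that depends only on $\beta$.

Write $\xi=\mu-x$, and let $G$ be the set of $x$ such that $E_xe^{\xi_s^2/4}\le n^2$ for every $s$. Each $\mu_s-X_s$ is standard normal, so Markov's inequality and a union bound give $P(X\notin G)\le\sqrt2/n$.

**Lemma A.2.** *If $x\in G$ and $\|u\|_1\le\rho$, then*
$$E_x(e^{u^\top\xi}-1)^2\le\delta^2,\qquad p(x)\le2p(x+\Sigma u),\qquad \max_S|\Delta_S(x+\Sigma u)-\Delta_S(x)|\le6\delta.$$

*Proof.* Let $V=u^\top\xi/\rho$. By convexity, $E_xe^{V^2/4}\le n^2$. On $\{|V|\le B\}$ we have $|e^{\rho V}-1|\le2\rho B$. On $\{|V|>B\}$,
$$(e^{\rho V}-1)^2\le\rho^2V^2e^{2|V|}\le\rho^2e^{V^2/8}\le\rho^2n^{-2}e^{V^2/4}.$$
So the second moment is at most $4\rho^2B^2+\rho^2\le\delta^2$.

Next,
$$f(x+\Sigma u-\mu)=f(x-\mu)\exp(u^\top\xi-u^\top\Sigma u/2), \tag{4}$$
and $u^\top\Sigma u\le\rho^2$. Therefore $p(x+\Sigma u)\ge(1-\delta)e^{-\rho^2/2}p(x)\ge p(x)/2$.

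By (4), the posterior at $x+\Sigma u$ has density $e^{u^\top\xi}/E_xe^{u^\top\xi}$ with respect to $P_x$. The total variation distance between the two is at most $\delta/(1-\delta)\le2\delta$. A covariance of two $[0,1]$-valued variables changes by at most three times this distance. □

Let $U_S$ be the set of vectors supported on $S$ with coordinates in $\{0,\kappa,\dots,J\kappa\}$. It has at most $(J+1)^r$ elements, and each has $\|u\|_1\le\rho$.

**Lemma A.3.** *If $x\in G$ and $\Delta_S(x)>\gamma$, then*
$$\sum_{u\in U_S}\sum_{s\in S}\int_0^1c_s(x+t\Sigma u)^2\,dt\ge\Big(\frac\gamma{4A}\Big)^2.$$

*Proof.* Choose $g\in\mathcal L_S$ with $|\mathrm{Cov}_x(\omega,g(\mu_S))|>\gamma$. The substitution
$$z_s=\frac{e^{\kappa\xi_s}-\cosh\kappa B}{\sinh\kappa B}$$
maps $[-B,B]$ onto $[-1,1]$, and its inverse is $2B$-Lipschitz. Write $g(x_S+\xi_S)$ as a function of $z_s=\cos t_s$, and convolve with the Jackson kernel in each $t_s$. The result is a polynomial $F$ of degree at most $J$ in each $z_s$. On the cube $\xi_S\in[-B,B]^S$ it takes values in $[0,1]$ and satisfies
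$$|F-g|\le2BrC_0/J\le\gamma/4.$$

The expansion of $F$ in products of Chebyshev polynomials has at most $(J+1)^r$ coefficients, each at most $2^r$ in absolute value. As a polynomial in $e^{\kappa\xi_s}$, the variable $z_s$ has absolute coefficient sum at most $1/\kappa$. The recurrence $T_{j+1}=2zT_j-T_{j-1}$ then bounds the corresponding sum for $T_j(z_s)$ by $(3/\kappa)^j$. Consequently
$$F=\sum_{u\in U_S}b_ue^{u^\top\xi},\qquad\sum_u|b_u|\le A.$$

By lemma A.2, $(E_xF^2)^{1/2}\le2A$. The posterior probability that $\xi_S$ lies outside the cube is at most $rn^2e^{-B^2/4}=r/n^2$. The Cauchy–Schwarz inequality gives
$$E_x|F-g|\le\gamma/4+(1+2A)\sqrt r/n\le\gamma/2.$$
Hence $|E_x[(\omega-m(x))F]|\ge\gamma/2$, and for some $u\in U_S$,
$$\frac\gamma{2A}\le\big|E_x[(\omega-m(x))e^{u^\top\xi}]\big|=|m(x+\Sigma u)-m(x)|\;E_xe^{u^\top\xi}.$$
Thus $|m(x+\Sigma u)-m(x)|\ge\gamma/(4A)$. By (4), the derivative of $t\mapsto m(x+t\Sigma u)$ is $\sum_{s\in S}u_sc_s(x+t\Sigma u)$. Since $\|u\|_2\le1$, Cauchy–Schwarz completes the proof. □

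Call measurable functions $w_S\ge0$ *admissible weights* if

- $\sum_{S\ni s}w_S(x)\le1$ for every $s$ and every $x\in\mathbb R^n$, and
- $w_S(x)\le2w_S(x+\Sigma u)$ for every $S$, every $x\in G$ and every $u$ with $\|u\|_1\le\rho$.

**Lemma A.4.** *For admissible weights,*
$$E\Big[1_G(X)\sum_Sw_S(X)1\{\Delta_S(X)>\gamma\}\Big]\le64(A/\gamma)^2(J+1)^r\Lambda\sqrt n=\Lambda n^{1/2+o(1)}.$$

*Proof.* Bound the indicator of $\Delta_S>\gamma$ by lemma A.3. For $x\in G$ and $x'=x+t\Sigma u$, lemma A.2 and admissibility give $w_S(x)p(x)\le4w_S(x')p(x')$. Translate each integral from $x$ to $x'$ and enlarge its domain to $\mathbb R^n$. The expectation is then at most
$$4(4A/\gamma)^2(J+1)^r\int\sum_sc_s(x')^2\sum_{S\ni s}w_S(x')\,p(x')\,dx'.$$
The inner sum is at most one. Lemma A.1 and (3) finish the proof. □

It remains to construct the weights. The iteration below is in the style of local algorithms for fractional packing (Kuhn et al., 2006). Let
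$$\sigma_S(x)=\min\{1,(\Delta_S(x)/\gamma-1)_+\}.$$
This is 0 when $\Delta_S\le\gamma$ and 1 when $\Delta_S\ge2\gamma$. Start from $w_S^0=n^{-r}$, and for $0\le i<I$ set
$$\tilde w_S^i=n^{\beta\sigma_S/2}w_S^i,\qquad \lambda_s^i=\max\Big\{1,\sum_{S\ni s}\tilde w_S^i\Big\},\qquad w_S^{i+1}=\frac{\tilde w_S^i}{\max_{s\in S}\lambda_s^i}.$$

*Each family $w^i$ is admissible.* A location belongs to at most $n^r$ sets, so the first condition holds for $i=0$. The division enforces it for $i\ge1$. For the second condition, fix $x\in G$ and $\|u\|_1\le\rho$, and let
$$d_i=\max_S|\log w_S^i(x+\Sigma u)-\log w_S^i(x)|.$$
By lemma A.2, each $\log\tilde w_S^i$ changes by at most $d_i+3\delta\ell/\gamma$ between the two points. The same bound then holds for each $\log\lambda_s^i$. Thus $d_0=0$ and $d_{i+1}\le2(d_i+3\delta\ell/\gamma)$. By (3), $d_i\le6\cdot2^I\delta\ell/\gamma\le\log2$ for all $i\le I$.

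Now define
$$\mathcal E(x)=\{s:\lambda_s^i(x)>2\text{ for some }i<I\}\quad\text{for }x\in G,$$
and $\mathcal E(x)=D$ for $x\notin G$.

*The exceptional set is small.* If $\lambda_s^i>2$, then $\sum_{S\ni s}(\tilde w_S^i-w_S^i)>1$. Summing over $s$ gives
$$\#\{s:\lambda_s^i>2\}\le r\,n^{\beta/2}\sum_Sw_S^i\,1\{\Delta_S>\gamma\}.$$
By lemma A.4,
$$E|\mathcal E(X)|\le\sqrt2+Ir\,n^{\beta/2}\Lambda n^{1/2+o(1)}\le\Lambda n^{1/2+\beta}.$$

*It meets every set with a large covariance.* Suppose that $S$ is disjoint from $\mathcal E(x)$ and $\Delta_S(x)\ge2\gamma=1/r$. Then $\sigma_S(x)=1$, and each round multiplies the weight of $S$ by at least $n^{\beta/2}/2\ge n^{\beta/4}$. Hence $w_S^I(x)\ge n^{-r+\beta I/4}>1$, which contradicts admissibility. □

### A.2 Proof of theorem 3.1

*The smoothed error.* The average of $\min\{1,(\mu_s)_+/a\}$ over $C$ is at most $h_0$ if $C$ is false, and at least $h$ if $C$ is not weak. The average over a uniformly chosen subset of size $\min(r,|C|)$ is unbiased for it and has variance at most $1/(4r)$. By Chebyshev's inequality, $\bar g_C\ge1-\zeta$ in the first case and $\bar g_C\le\zeta$ in the second. Therefore
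$$Q\le W+\zeta\ \text{ always},\qquad \mathrm{FDP}\le Q+\zeta\ \text{ unless the report is thin}. \tag{5}$$

*Two priors.* Fix $(\pi_0,\pi_1)$. Define the law of $(\omega,\mu)$ by $P(\omega=j,\mu\in\cdot)=\pi_j(\cdot)$, and take $\mathcal E$ from theorem 3.2 with $\beta/2$ in place of $\beta$. The function $(ad/3)g_S$ belongs to $\mathcal L_S$. So $|\mathrm{Cov}_x(\omega,g_S)|\le3/(adr)$ whenever $S$ avoids $\mathcal E(x)$.

The proportion of the subsets in $\bar g_{C_i}$ that meet $\mathcal E(x)$ is at most $r|C_i\cap\mathcal E(x)|/|C_i|$. The clusters are disjoint, and $v_i/|C_i|\le1/N$. Since $Q=0$ on thin and empty reports, for every $x$ we have
$$|\mathrm{Cov}_x(\omega,Q(x,\mu))|\le\frac3{adr}+\frac{r|\mathcal E(x)|}{\Lambda n^{1/2+\beta}}.$$
This covariance equals $m(1-m)(Q_1-Q_0)$, where $m=p_1/(p_0+p_1)$. Also $\min(m,1-m)\le2m(1-m)$. Hence, for $n$ large enough that $2r^2n^{-\beta/2}\le1$,
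$$\int\min(p_0,p_1)\,|Q_1-Q_0|\,dx\le\frac6{adr}+2rn^{-\beta/2}\le\varepsilon. \tag{6}$$

*A gate for this pair.* At each $x$, let $j$ index the larger of $p_0(x)$ and $p_1(x)$. Put $\varphi=\min(1,q/Q_j)$, with $q/0=\infty$. Then
$$\varphi Q_j\le q,\qquad q(1-\varphi)\le(Q_j-q)_+.$$
If $j=1$, the second integrand in (1) is nonpositive and the first is at most $|Q_1-Q_0|p_0$. If $j=0$, the first is nonpositive and the second is at most $|Q_1-Q_0|p_1$. By (6), $H(\varphi;\pi_0,\pi_1)\le\varepsilon$.

*One gate for all pairs.* We use the following case of the theorem of Fan (1953). Let $H$ be a real function on the product of a compact convex subset of a Hausdorff topological vector space and an arbitrary convex set. If $H$ is convex and lower semicontinuous in the first argument and concave in the second, then $\min\sup H=\sup\min H$, with minima over the first argument and suprema over the second.

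The gates form a convex weak-* compact subset of $L^\infty(\mathbb R^n)$, on which (1) is affine and continuous. In $(\pi_0,\pi_1)$, every term of (1) is linear except
$$-\int(Q_1-q)_+\,p_1\,dx=-\int\Big(\int\{Q(x,\mu)-q\}f(x-\mu)\,\pi_1(d\mu)\Big)_+dx,$$
which is concave. So $\varphi^*$ exists, and $H(\varphi^*;\pi_0,\pi_1)\le\varepsilon$ for every pair.

Take first $\pi_1=0$ with $\pi_0$ the point mass at $\mu$, and then $\pi_0=0$ with $\pi_1=\pi$. This gives
$$E_\mu[\varphi^*Q]\le q+\varepsilon,\qquad qE_\pi(1-\varphi^*)\le E_\pi(E_\pi[Q\mid X]-q)_++\varepsilon. \tag{7}$$

By (5), (7) and step 3 of the procedure,
$$E_\mu[\varphi\,\mathrm{FDP}]\le\frac q{q+\varepsilon+\zeta}\,E_\mu[\varphi^*(Q+\zeta)]\le q,$$
which is (a). For (b), note that
$$1-\varphi\le1\{\text{thin}\}+(1-\varphi^*)+(\varepsilon+\zeta)/q.$$
Taking expectations and using (5) and (7) gives (2), because $2(\varepsilon+\zeta)\le20/(ad^2r)$. □

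### A.3 Proof of theorem 5.1

We use moment matching, as in Carpentier et al. (2021), applied here to the density of active locations in a block. Put
$$M=\lceil6\log n\rceil,\quad \chi=e^{\tau a^2}-1,\quad K=(L/M^3)^{1/4},\quad t_-=K/L,\quad t_+=\{M/(8L\chi)\}^{1/2}.$$
Then $K\to\infty$, $t_+\to0$, and $M^2t_-/t_+=\sqrt{8\chi}/K\to0$.

Rescale $T_M$ to the interval $[t_-,t_+]$, and let $t_0,\dots,t_M$ be the points where it equals $\pm1$. Let $l_0,\dots,l_M$ be the values at zero of the Lagrange basis polynomials for these points. Then $F(0)=\sum_jl_jF(t_j)$ for every polynomial $F$ of degree at most $M$. In particular $\sum_jl_j=1$. The $l_j$ alternate in sign, so applying the identity to the rescaled $T_M$ gives
$$\sum_j|l_j|=T_M\Big(\frac{t_++t_-}{t_+-t_-}\Big)\le\bigg(\frac{1+\sqrt{t_-/t_+}}{1-\sqrt{t_-/t_+}}\bigg)^M\to1.$$
Hence $\Gamma=\sum_j(l_j)_+\to1$.

Let $\nu_1$ put mass $(l_j)_+/\Gamma$ at $t_j$. Let $\nu_0$ put mass $(-l_j)_+/\Gamma$ at $t_j$ and mass $1/\Gamma$ at zero. These are probability measures with equal moments through order $M$.

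For $i=0,1$, define a prior $\Pi_i$ as follows. Independently for each block, draw $t\sim\nu_i$. Then let each location of the block have mean $a$ with probability $t$ and mean zero otherwise, independently. Locations outside the blocks have mean zero. Under $\Pi_1$, a block has no signal with probability at most $(1-K/L)^L\le e^{-K}$. So $\pi_n=\Pi_1$ satisfies (a). Under $\Pi_0$, a block contains signal with probability at most $1-1/\Gamma\to0$.

Given $t$, the likelihood ratio of a block against pure noise is $\prod_s(1+ty_s)$, where $y_s=e^{\tau aX_s-\tau a^2/2}-1$. Under pure noise the $y_s$ are independent, with mean zero and variance $\chi$. Their products over distinct subsets are therefore orthogonal. By Cauchy–Schwarz, the squared $L^1$ distance between the two laws of a block is at most
$$\sum_{k>M}\binom Lk\chi^k\Big(\int t^k\,d(\nu_1-\nu_0)\Big)^2\le\sum_{k>M}\Big(\frac{eL\chi t_+^2}k\Big)^k\le\sum_{k>M}(e/8)^k\le e^{-M}\le n^{-6}.$$
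There are at most $n$ blocks, so the two laws of $X$ are within $n^{-2}$ in total variation.

The proportion of blocks that a procedure selects is at most its FDP plus the proportion of blocks containing signal. Under $\Pi_0$ its expectation is thus at most $q+1-1/\Gamma$. Under $\Pi_1$ it is larger by at most $n^{-2}$, which proves (b). □

### A.4 Proof of theorem 5.2

Condition on $X$, and suppose that the report is nonempty and passes step 1. The $Z_i$ are independent $N(\theta_i,1)$ variables with $\theta_i\ge0$. If $C_i$ is false then $\theta_i=0$, and if it is not weak then $\theta_i\ge\alpha$. The conditional mean of $\hat Q$ is
$$\bar Q=\sum_iv_iP(e^{-\theta_i/\sqrt J}).$$

We have $0\le P\le1$ on $[0,1]$ and $P(1)=1$. With $y=\alpha/\sqrt J\le1$,
$$T_J(1/z_0)\ge T_J(1+y)\ge\tfrac12(1+\sqrt{2y})^J\ge\tfrac12e^{J\sqrt y/2}.$$
So on $[0,z_0]$ we have $P\le b$, where $b=4\exp\{-(a^2\eta J^3/L)^{1/4}\}$. It follows that
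$$\mathrm{FDP}\le\bar Q\le W+b.$$

The absolute coefficients of $T_J$ sum to at most $3^J$, and $1/z_0\le e$. Hence $\sum_j|b_j|\le(3e)^{2J}$. Each exponential in $\hat Q$ has second moment at most $e^{j^2/J}\le e^{4J}$. The inner sum for one cluster thus has standard deviation at most $(3e^2)^{2J}\le e^{7J}$. By independence and $\sum_iv_i^2\le n^{-\beta}$,
$$E(|\hat Q-\bar Q|\mid X)\le e^{7J}n^{-\beta/2}\le e_n.$$

Let $\varphi$ be the release probability in step 3. Since $\varphi\hat Q\le q-e_n$,
$$E(\varphi\,\mathrm{FDP}\mid X)\le E(\varphi\hat Q\mid X)+e_n\le q.$$
Also $1-\varphi\le(\hat Q-q+e_n)_+/(q-e_n)$, so
$$E(1-\varphi\mid X)\le\frac2q\{(W-q)_++b+2e_n\}.$$
Averaging over $X$ proves both assertions. □
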